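\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,float,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pj}{\mathrm{P}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\title{\bf The Price of Bounded Dual Iterates in\\ Nonconvex Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of keeping dual iterates bounded in smooth nonconvex optimization when Lagrange multipliers are only assumed to exist. We consider affine equality constraints over a compact convex set, with a feasible set of dimension $d\ge2$, and all deterministic or randomized methods with a local oracle. The results are: (i) with bounded dual iterates, the best exponent $a$ in a guaranteed rate $O(k^{-a})$ for the KKT residual is $1/d$, that of grid search; (ii) for $1/d<a\le1/2$, this rate can be guaranteed with dual growth $O(k^a)$, but with no prescribed slower growth; (iii) for fixed semialgebraic constraints, to which any number of variables may be appended, a dimension-free polynomial rate with bounded dual iterates is possible exactly when a linear error bound holds.
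\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:op}
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are continuously differentiable and $f$ may be nonconvex. Our assumptions are those of Kim \cite{kim}, in the case of a bounded set $X$:
\begin{enumerate}[label=A\arabic*.,leftmargin=.5in,itemsep=0pt]
\item $X$ is nonempty, compact and convex.
\item $\nabla f$, $\nabla c$ and $c$ are Lipschitz on $X$, with constants $L_{\nabla f}$, $L_{\nabla c}$ and $L_c$.
\item Some pair $(x^*,\lambda^*)\in X\times\R^m$ satisfies the Karush--Kuhn--Tucker (KKT) conditions
\[
0\in\nabla f(x^*)+\nabla c(x^*)\lambda^*+\cN_X(x^*),\qquad c(x^*)=0.
\]
\end{enumerate}

For convex programs, A3 makes the dual iterates of the method of multipliers converge \cite{rock}. Nonconvex analyses use more. They assume that the iterates are bounded \cite{bst}, or rely on polyhedrality \cite{zl}, Slater's condition \cite{kmm} or relaxed quasinormality \cite{ahss}. The work closest to ours is that of Andreani, Haeser, Prado and Secchin \cite{ahps}. They prove that the error bound is the weakest constraint qualification (CQ) that keeps the multipliers of the safeguarded augmented Lagrangian method bounded; see \cite{kk} for related results on composite problems. Their necessity result concerns one algorithm, so it leaves open whether another design could do with less.

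Such a design is proposed in \cite{kim}. Theorems 1 and 2 there state that, under A1--A3, a single-loop method has bounded iterates, all of whose limit points are KKT pairs. The estimates in that paper would also give a best-iterate residual $O(k^{-1/2})$. Bounded multipliers and a dimension-free rate are announced under similar hypotheses in \cite{kchb}. Theorem 2 of \cite{kim} is false as stated (Example \ref{ex:kim}). We ask how much of its conclusion \emph{any} method can deliver.

The familiar lower bounds for smooth problems \cite{vav,bm,cdhs} do not address the size of multipliers, and they cannot exceed the $O(\varepsilon^{-2})$ cost of gradient descent. We combine two older ideas. One is to hide a small ball from the oracle, as in lower bounds for global optimization and Lipschitz equations \cite{ny,sik}. The other is to realize an intersection of nested cells as a critical set \cite{np}. In nonsmooth optimization, Kornowski and Shamir \cite{ks} found a comparable exponential cost for a seemingly mild strengthening of a stationarity requirement.

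\medskip\noindent\textbf{Our Contributions.}
To our knowledge, the following are the first lower bounds on dual growth that hold for every local-oracle method on problems that have multipliers. Both concern affine constraints and use objectives with exactly one stationary point on the feasible set, where $\lambda^*=0$ is a multiplier.
\begin{itemize}[itemsep=0pt]
\item Theorem \ref{thm:rate} gives the trade-off between rate and dual growth for feasible sets of dimension $d\ge2$. Bounded dual iterates are compatible with the rate $k^{-1/d}$. For $1/d<a\le1/2$, the rate $k^{-a}$ costs dual growth of order exactly $k^a$.
\item Theorem \ref{thm:eb} treats every fixed semialgebraic constraint system. If its error bound fails, then after $d$ variables are appended, no method with bounded dual iterates can guarantee a rate better than $k^{-\alpha/d}$, where $\alpha$ depends only on the system. This can happen even when Guignard's CQ holds at every feasible point (Example \ref{ex:guignard}).
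\end{itemize}

\noindent\textbf{Organization.}
Section \ref{sec:model} defines the oracle model. Section \ref{sec:alg} gives two elementary algorithms that supply the upper bounds. Section \ref{sec:lower} proves the main results, and Section \ref{sec:ex} contains three examples.

\medskip\noindent\textbf{Notation.}
Norms are Euclidean or the induced operator norms. We write $B(y,r)$ for a closed ball, $\B$ for the closed unit ball of $\R^d$, and $[M]=\{1,\dots,M\}$. For a closed convex set $S$, $\Pj_S$ is the projection and $\cN_S$ is the normal cone. A point $x\in S$ is \emph{stationary} for $f$ on $S$ if $-\nabla f(x)\in\cN_S(x)$.

\section{Oracle Formulation}\label{sec:model}

We add the optimality and feasibility measures used in \cite{kim}:
\[
\res(x,\lambda)=\big\|x-\Pj_X[x-\nabla f(x)-\nabla c(x)\lambda]\big\|+\|c(x)\|.
\]
This function is continuous on $X\times\R^m$ and vanishes exactly at KKT pairs.

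A \emph{method} knows $X$ and upper bounds on the constants in A2. It also knows $c$ when $c$ is affine. At iteration $k$ it queries one point of $\R^n$ and receives the germs of $f$ and $c$ there, which determine their values and all existing derivatives. It then outputs $(x_k,\lambda_k)\in X\times\R^m$. Queries and outputs may be arbitrary measurable functions of the past answers and a random seed. We write
\[
\varepsilon_k=\res(x_k,\lambda_k).
\]
Outputs need not be query points, so best-iterate guarantees are covered. Constants in $O(\cdot)$ may depend on the problem.

Suppose that $c$ is affine, and let $F=\{x\in X:c(x)=0\}$. Every KKT point is then stationary on $F$. We call the problem \emph{simple} if $f$ has exactly one stationary point $x^*$ on $F$ and $\nabla f(x^*)=0$. In that case $x^*$ is the only local minimizer and the only KKT point, and A3 holds with $\lambda^*=0$. The constraints satisfy an \emph{error bound} if, for some $\kappa>0$,
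\begin{equation}\label{eq:eb}
\dist(x,F)\le\kappa\|c(x)\|\qquad\text{for all }x\in X.
\end{equation}

\section{Algorithms}\label{sec:alg}

The first algorithm is an exhaustive search. Let $S=F$ if $c$ is affine and $S=X$ otherwise, and let $d\ge1$ be the dimension of $S$.

\begin{algorithm}[H]
\caption{Regularized grid search}\label{alg:grid}
\begin{algorithmic}[1]
\FOR{$h=1,\frac12,\frac14,\dots$}
\STATE Query an $h$-net of $S$ with $O(h^{-d})$ points, repeating the previous output meanwhile.
\STATE Output a minimizer of $\res(x,\lambda)+h\|\lambda\|$ over $x$ in the net and $\lambda\in\R^m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:grid}
Under A1--A3, Algorithm \ref{alg:grid} has bounded dual iterates and $\varepsilon_k=O(k^{-1/d})$. In particular, all limit points are KKT pairs.
\end{lemma}

\begin{proof}
The function $\res(\cdot,\lambda^*)$ vanishes at $x^*\in S$ and is Lipschitz with constant $M=2+L_{\nabla f}+L_{\nabla c}\|\lambda^*\|+L_c$. Comparison with the net point nearest to $x^*$ shows that the output satisfies
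\[
\res(x,\lambda)+h\|\lambda\|\le(M+\|\lambda^*\|)h.
\]
At iteration $k$, the last completed net has $h=O(k^{-1/d})$.
\end{proof}

The second algorithm is the standard proximal gradient method for an exact penalty function; see, e.g., \cite{cgt}. Here $c(x)=Ax-b$, and $L>0$ is an upper bound on $L_{\nabla f}$.

\begin{algorithm}[H]
\caption{Penalty method with budget $K$ and parameter $\rho>0$}\label{alg:pen}
\begin{algorithmic}[1]
\STATE Choose $w_0\in F$.
\FOR{$i=0,\dots,K-1$}
\STATE $w_{i+1}=\arg\min_{w\in X}\{\langle\nabla f(w_i),w-w_i\rangle+L\|w-w_i\|^2+\rho\|c(w)\|\}$.
\STATE Choose $\|\nu_{i+1}\|\le\rho$ with $0\in\nabla f(w_i)+2L(w_{i+1}-w_i)+A^\top\nu_{i+1}+\cN_X(w_{i+1})$.
\ENDFOR
\STATE Return $(x,\lambda)=(w_{i+1},\nu_{i+1})$ for an index $i$ minimizing $\|w_{i+1}-w_i\|$.
\end{algorithmic}
\end{algorithm}

The vector $\nu_{i+1}$ exists by the convex sum and chain rules. Put $\Delta=f(w_0)-\min_Xf$, $D=\operatorname{diam}X$ and $G=\|\nabla f(w_0)\|+3LD$.

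\begin{lemma}\label{lem:pen}
Let A1 and A2 hold, with $c$ affine and $F\ne\emptyset$. Algorithm \ref{alg:pen} returns a pair with
\[
\|\lambda\|\le\rho,\qquad \res(x,\lambda)\le3\sqrt{2L\Delta/K}+\Delta/\rho.
\]
If \eqref{eq:eb} holds and $\rho>\kappa G$, the term $\Delta/\rho$ can be dropped.
\end{lemma}

\begin{proof}
By the descent lemma, step $i$ decreases $f+\rho\|c\|$ by at least $\frac L2\|w_{i+1}-w_i\|^2$. Hence $\rho\|c(w_i)\|\le\Delta$ for all $i$, and the shortest step has length at most $\sqrt{2\Delta/(LK)}$. Line 4 and the nonexpansiveness of $\Pj_X$ bound the first term of $\res(w_{i+1},\nu_{i+1})$ by $3L\|w_{i+1}-w_i\|$.

The smooth part of the function in line 3 is $G$-Lipschitz on $X$. If \eqref{eq:eb} holds and $\rho>\kappa G$, projecting an infeasible point onto $F$ strictly decreases that function. All $w_i$ are then feasible.
\end{proof}

\begin{remark}\label{rem:restart}
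Run Algorithm \ref{alg:pen} with $K=1,2,4,\dots$ and always output the last completed result. The choice $\rho=K^a$, with $0<a\le1/2$, gives $\varepsilon_k=O(k^{-a})$ and $\|\lambda_k\|=O(k^a)$. Under \eqref{eq:eb}, the choice $\rho=\kappa G+1$ gives $\varepsilon_k=O(k^{-1/2})$ with bounded dual iterates.
\end{remark}

\section{Lower Bound Analysis}\label{sec:lower}

Throughout this section $d\ge2$. We first build a function with a single stationary point that no method approaches much faster than grid search does. We then arrange that small residuals away from this point require large multipliers.

A \emph{well} is a triple $(\theta,\Psi,r)$, where $\Psi$ is a $C^\infty$ diffeomorphism of $\R^d$, $r>0$, and $\theta:[0,\infty)\to\R$ is smooth, constant on $[0,r]$, and has $\theta'>0$ on $(r,\infty)$. Its \emph{function}, \emph{floor} and \emph{basin} are
\[
g=\theta(\|\Psi\|),\qquad P=\{\|\Psi\|<r\},\qquad U=\{\|\Psi\|\le2r\}.
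\]
The gradient of $g$ vanishes exactly on the closure of $P$.

We use the following standard fact \cite{mv}. In an open ball $O\subset\R^d$, $d\ge2$, any finite list of distinct points can be carried to any other such list of the same length by a diffeomorphism of $\R^d$ that is the identity outside a compact subset of $O$. We say that such a diffeomorphism is supported in $O$.

\begin{lemma}\label{lem:split}
Consider a well with function $g$, floor $P$ and basin $U$. Let $E_1,\dots,E_M\subset P$ be disjoint nonempty finite sets, and let $\ell\in\mathbb N$ and $\eta>0$. There are wells with functions $g_i$, floors $P_i$ and basins $U_i$, $i\in[M]$, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $E_i\subset P_i$, and the $U_i$ are pairwise disjoint subsets of $P$;
\item $g_i=g$ outside $U$, $\|g_i-g\|_{C^\ell}\le\eta$, and $\|\nabla g_i\|\ge\|\nabla g\|$ everywhere.
\end{enumerate}
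If all $E_i$ are singletons, the basins $U_i$ can be taken arbitrarily small in diameter.
\end{lemma}

\begin{proof}
Let $O=\Psi(P)$, the open ball of radius $r$ about $0$. Pick $b_i\in\Psi(E_i)$ and diffeomorphisms $\xi_i$ supported in $O$ with $\xi_i(b_i)=0$. Take $r'<r/2$ so small that the sets $\xi_i^{-1}(B(0,2r'))$ are disjoint. Choose $\zeta$ supported in $O$ that maps each $\Psi(E_i)$ into the interior of $\xi_i^{-1}(B(0,r'))$. For singletons, take $\zeta=\mathrm{id}$ and $r'$ as small as desired.

Set $\Psi_i=\xi_i\circ\zeta\circ\Psi$. Since $\Psi_i=\Psi$ outside $P$ and $\Psi_i(P)=O$, we have $g=\theta(\|\Psi_i\|)$. Let $\beta$ be smooth, constant on $[0,r']$, zero on $[2r,\infty)$, with $\beta'>0$ on $(r',2r)$. For $\delta>0$, the wells $(\theta+\delta\beta,\Psi_i,r')$ satisfy (a). The difference $g_i-g=\delta\beta(\|\Psi_i\|)$ is supported in the compact set $U$, and $\theta',\beta'\ge0$. Thus (b) holds for small $\delta$.
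\end{proof}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Given centers $o_j\in\R^d$ and radii $r_j$, write
\[
B_j=B(o_j,2r_j),\qquad\chi_j(y)=\chi(\|y-o_j\|/r_j),\qquad K_j=\lceil r_j^{-d+1/j}\rceil .
\]

\begin{lemma}\label{lem:hide}
There are deterministic radii $r_j\in(0,1/4]$, random centers $o_j$, and a random $g\in C^\infty(\R^d)$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $B_1\subset\B$ and $B_{j+1}\subset B(o_j,r_j)$. Hence $r_{j+1}\le r_j/2$, and $\bigcap_jB_j$ is a single point $y^*$.
\item The only stationary point of $g$ on $\B$ is $y^*$. Moreover, $\nabla g(y^*)=0$ and $\|\nabla^2g\|\le2$ on $\B$.
\item Consider any randomized procedure that queries points of $\R^d$ and receives the germs of $g$ and of all $\chi_i$ at each. Almost surely, for all large $j$, none of its first $2K_j$ queries lies in $B_j$.
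\end{enumerate}
\end{lemma}

\begin{proof}
Start from a well with $\Psi=\mathrm{id}$ and $r=1/4$, scaled so that its function has Hessian norm at most $1$ on $\B$. We refine it in rounds. All choices other than the random draws below are fixed functions of the earlier draws.

At the start of round $j$, only finitely many current wells are possible. Their floors therefore all contain balls of a common radius. Such a ball holds at least a constant times $r_j^{-d}$ disjoint balls of radius $2r_j$ when $r_j$ is small. We can thus fix $r_j$ so that each possible floor contains $N=2^jK_j$ disjoint balls $B(a_i,2r_j)$, $i\in[N]$.

Let $T=2K_j$ and $M=2^jT$. Choose distinct points
\[
p(\sigma,i)\in B(a_i,r_j/2),\qquad\sigma\in[M]^T,\ i\in[N].
\]
Draw $\sigma^*\in[M]^T$ and $i^*\in[N]$ uniformly and independently. For $t=1,\dots,T$, partition the remaining points according to $\sigma_t$ and apply Lemma \ref{lem:split}. Keep the well and the points corresponding to $\sigma_t^*$. After these steps the $N$ points $p(\sigma^*,i)$ remain. Apply the lemma to these singletons, with basins of diameter at most $r_j/2$, and keep well $i^*$. Set $o_j=a_{i^*}$. The last basin lies in $B(o_j,r_j)$, which gives (a).

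In the $\ell$-th application of Lemma \ref{lem:split} overall, use tolerance $2^{-\ell}$ in $C^{\ell+2}$. The functions then converge, with all derivatives, to a smooth $g$ with $\|\nabla^2g\|\le2$ on $\B$. The point $y^*$ lies in every floor, so $\nabla g(y^*)=0$. Any other point is eventually outside the closed floor, and gradient norms never decrease, so $\nabla g$ does not vanish there. Outside $\frac12\B$ the function is never changed. Thus $\nabla g$ is a positive multiple of $y$ on the unit sphere, and no boundary point is stationary. This proves (b).

For (c), fix $j$ and condition on the seed and on the draws of earlier rounds. Let $g^{(t)}$ and $U^{(t)}$ be the function and basin after $t$ steps of round $j$. Consider a simulated run whose $t$-th query, $t\le T$, is answered using $g^{(t)}$, the true $\chi_i$ for $i<j$, and the zero function for $i\ge j$. Its $t$-th query depends only on $\sigma_1^*,\dots,\sigma_{t-1}^*$. By disjointness, this query lies in $U^{(t)}$ with probability at most $1/M$, and in $B_j$ with probability at most $1/N$.

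Suppose that none of these $2T$ events occurs. We have $g=g^{(t)}$ outside the closed set $U^{(t)}$, and $\chi_i=0$ outside $B_j$ for $i\ge j$. All simulated answers are therefore correct, and the true run coincides with the simulated one. Hence the true run hits $B_j$ within $T$ queries with probability at most $T/M+T/N=3\cdot2^{-j}$. The Borel--Cantelli lemma gives (c).
\end{proof}

Our objectives have variables $x=(y,z)$ with $y\in\B$. Their germs at $(y,z)$ are determined by the germs of $g$ and the $\chi_i$ at $y$. Treat the outputs of a method as additional queries. By Lemma \ref{lem:hide}(c) and Fubini's theorem, every method admits a \emph{fixed} realization of $g$ and $(o_j)$ for which, almost surely over its seed,
\begin{equation}\label{eq:miss}
y_{K_j}\notin B_j\quad\text{for all large }j.
\end{equation}
Here $y_k$ is the $y$-component of the output $x_k$.

We now define the first family of problems. Call $u:[0,1]\to[0,1]$ a \emph{profile} if it is convex and $C^1$, positive on $(0,1]$, and satisfies $u(0)=u'(0)=0$ and $u'\le1$. With $\psi(t)=\int_0^t\chi$, set
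\begin{equation}\label{eq:hard}
\begin{gathered}
Z=\{(t,s):0\le t\le1,\ u(t)\le s\le1\},\qquad X=\B\times Z,\qquad c(y,t,s)=s,\\
f(y,t,s)=g(y)-\frac{t^2}{2}-\sum_{i\ge1}r_i^2\,\psi(t/r_i)\,(1-\chi_i(y)).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:large}
Problem \eqref{eq:hard} is simple, and $L_{\nabla f}$ is bounded by an absolute constant. Let $x=(y,t,s)\in X$ with $y\notin B_j$. Suppose that $\res(x,\lambda)\le\varepsilon$, where $\varepsilon\le r_j/6$ and $\varepsilon<u(1)$. Then there is $t^+>0$ with
\[
u(t^+)\le\varepsilon\qquad\text{and}\qquad\lambda\ge\frac{t^+}{2u'(t^+)}.
\]
\end{lemma}

\begin{proof}
The series in \eqref{eq:hard} and its gradient converge uniformly. The Hessian of each term is bounded by an absolute constant. Its $tt$-entry vanishes unless $r_i<|t|<2r_i$, and its other entries vanish unless $r_i<\|y-o_i\|<2r_i$. By Lemma \ref{lem:hide}(a), the sets in each of these two families are pairwise disjoint. The partial sums thus have uniformly bounded Hessians, which bounds $L_{\nabla f}$.

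The feasible set is $\B\times\{(0,0)\}$, and $f=g$ on it. Also,
\[
-\partial_tf=t+\sum_{i\ge1}r_i\,\chi(t/r_i)(1-\chi_i(y)).
\]
Since $\chi_i(y^*)=1$ for all $i$, we get $\nabla f(y^*,0,0)=0$. So the problem is simple. For $y\notin B_j$ and $t\ge0$, the same formula gives $-\partial_tf\ge\max\{t,r_j\}$.

Let $z=(t,s)$ and $z^+=(t^+,s^+)=\Pj_Z[z-(\partial_tf(x),\lambda)]$. Since $X$ is a product, $\|z^+-z\|+s\le\varepsilon$. Hence $u(t^+)\le s^+\le\varepsilon<u(1)$, so $t^+<1$ and $s^+<1$. The vector $e=(1,u'(t^+))$ is therefore tangent to $Z$ at $z^+$, and $\|e\|\le2$. Pairing $e$ with the normal vector $z-(\partial_tf(x),\lambda)-z^+$ gives
\[
\lambda u'(t^+)\ge\max\{t,r_j\}-2\varepsilon\ge\max\{t^+,r_j\}-3\varepsilon\ge\tfrac12\max\{t^+,r_j\}.
\]
Because $u'(0)=0$, this forces $t^+>0$, and the bound on $\lambda$ follows.
\end{proof}

We can now state the trade-off between rate and dual growth.

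\begin{theorem}\label{thm:rate}
Let $d\ge2$. Consider problems satisfying A1--A3, with $c$ affine and a feasible set of dimension $d$.
\begin{enumerate}[label=(\alph*)]
\item Some deterministic method has $\varepsilon_k=O(k^{-1/d})$ and $\|\lambda_k\|=O(1)$ on every such problem. For each $a\in(0,1/2]$, another has $\varepsilon_k=O(k^{-a})$ and $\|\lambda_k\|=O(k^a)$.
\item Let $a>1/d$, and let $\Lambda_k>0$ satisfy $\Lambda_k=o(k^a)$. There are $X\subset\R^{d+2}$ and one linear constraint, with a $d$-dimensional ball as feasible set, such that the following holds. For every randomized method there is an objective, with $L_{\nabla f}$ bounded by an absolute constant, for which the problem is simple and
\[
\limsup_{k\to\infty}\Big(k^a\varepsilon_k+\frac{\|\lambda_k\|}{\Lambda_k}\Big)=\infty\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{lem:grid} and Remark \ref{rem:restart}. For (b), note that $ad>1$ implies $K_j^{-a}=o(r_j)$. For indices $j_1<j_2<\cdots$ to be chosen, put
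\[
k_i=K_{j_i},\qquad e_i=i\,k_i^{-a},\qquad t_i=4^{-i},\qquad\omega_i=e_i/t_i^2,\qquad\omega_0=1/2.
\]
Taking each $j_i$ large enough in turn, we can ensure that
\[
e_i\le r_{j_i}/6,\qquad\omega_i\le\omega_{i-1}/2,\qquad8\omega_i\,i\Lambda_{k_i}<1.
\]
The last condition uses $\Lambda_k=o(k^a)$. The function
\[
u(t)=\sum_{i\ge1}\omega_i\max\{t-t_i,0\}^2
\]
is a profile, and it does not depend on the method. If $t>0$ and $u(t)\le e_i$, then $t\le2t_i$. Only terms with index at least $i$ are then nonzero at $t$, so $u'(t)\le4\omega_it$.

Take problem \eqref{eq:hard} with this profile and a realization satisfying \eqref{eq:miss}. Almost surely, for all large $i$, Lemma \ref{lem:large} shows that $\varepsilon_{k_i}\le e_i$ implies
\[
\lambda_{k_i}\ge\frac1{8\omega_i}>i\Lambda_{k_i}.
\]
Thus $k_i^a\varepsilon_{k_i}+\|\lambda_{k_i}\|/\Lambda_{k_i}>i$ for all large $i$.
\end{proof}

\begin{remark}
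Take $\Lambda_k=1$, $d=3$ and $a\in(1/3,1/2)$. With five variables and one linear constraint, no method can guarantee both bounded dual iterates and a residual $O(k^{-1/2})$, even up to logarithmic factors. For the full class A1--A3 with nonlinear $c$ and $n\ge4$, Lemma \ref{lem:grid} and Theorem \ref{thm:rate}(b) place the best exponent compatible with bounded dual iterates between $1/n$ and $1/(n-2)$.
\end{remark}

The set $Z$ above was tailored to the target rate. We next show that \emph{every} semialgebraic system without an error bound causes a similar slowdown. Fix a compact convex semialgebraic set $Z\subset\R^q$ and affine constraints with $C=\{z\in Z:Az=b\}\ne\emptyset$. Consider
\begin{equation}\label{eq:family}
\min_{(y,z)\in\B\times Z}\ f(y,z)\quad\text{s.t.}\quad Az=b.
\end{equation}
Whether \eqref{eq:eb} holds here depends only on $(Z,A,b)$. For $v\in\R^q$ and $\Lambda\ge0$, define
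\[
R(v,\Lambda)=\min\big\{\|z-\Pj_Z[v-A^\top\lambda]\|+\|Az-b\|:\ z\in Z,\ \|\lambda\|\le\Lambda\big\}.
\]
This is the smallest residual attainable with $\|\lambda\|\le\Lambda$ in the problem of projecting $v$ onto $C$. It is nonincreasing in $\Lambda$, and semialgebraic by the Tarski--Seidenberg theorem.

We need two facts from \cite[Propositions 8.1.13 and 2.6.1]{bcr}. First, if $p$ is in the closure of a semialgebraic set $S$, then some analytic semialgebraic curve $\gamma$ on $(-1,1)$ satisfies $\gamma(0)=p$ and $\gamma((0,1))\subset S$. Second, a positive semialgebraic function of $\tau\in(0,1)$ is at least $\tau^N$ near $0$, for some integer $N\ge1$.

\begin{lemma}\label{lem:curve}
Suppose that \eqref{eq:eb} fails. There are an analytic curve $v:(-1,1)\to\R^q$ with $v(0)\in C$ and an integer $N\ge1$ such that, for every $\Lambda\ge0$,
\[
R(v(\tau),\Lambda)\ge\tau^N\qquad\text{for all sufficiently small }\tau>0.
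\]
\end{lemma}

\begin{proof}
Choose $z_i\in Z$ with $d_i:=\dist(z_i,C)>i^2\|Az_i-b\|$. Let $p_i=\Pj_C[z_i]$ and $v_i=p_i+(z_i-p_i)/(id_i)$, so that $\Pj_C[v_i]=p_i$.

If $R(v_i,i)=0$, then $v_i-p_i-A^\top\lambda\in\cN_Z(p_i)$ for some $\|\lambda\|\le i$. Pairing this vector with $z_i-p_i$ gives
\[
d_i/i\le\langle\lambda,Az_i-b\rangle<d_i/i,
\]
a contradiction. Hence $R(v_i,i)>0$.

Along a subsequence, $v_i\to\bar p\in C$. So $(\bar p,0)$ lies in the closure of the semialgebraic set $\{(v,\delta):\delta>0,\ R(v,1/\delta)>0\}$. The first fact gives a curve $(v(\tau),\delta(\tau))$ entering this set from $(\bar p,0)$. The second gives $R(v(\tau),1/\delta(\tau))\ge\tau^N$ for small $\tau>0$. Finally, $1/\delta(\tau)\ge\Lambda$ for small $\tau>0$.
\end{proof}

\begin{theorem}\label{thm:eb}
Let $Z$ be compact, convex and semialgebraic, with $\{z\in Z:Az=b\}\ne\emptyset$.
\begin{enumerate}[label=(\alph*)]
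\item If \eqref{eq:eb} holds, then for every $d$ some deterministic method has bounded dual iterates and $\varepsilon_k=O(k^{-1/2})$ on \eqref{eq:family}, for every objective with Lipschitz gradient.
\item If \eqref{eq:eb} fails, there are $\alpha,L>0$, depending only on $(Z,A,b)$, with the following property. For every $d\ge2$ and every randomized method, there is an objective with $L_{\nabla f}\le L$ for which \eqref{eq:family} is simple and, almost surely,
\[
\sup_k\|\lambda_k\|=\infty\qquad\text{or}\qquad\varepsilon_k\ge k^{-\alpha/d}\ \text{ for infinitely many }k.
\]
This objective is a strongly convex quadratic in $z$ for each fixed $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Remark \ref{rem:restart}. For (b), take $v$ and $N$ from Lemma \ref{lem:curve}, and define
\begin{gather*}
\varphi(y)=\sum_{i\ge1}r_i^2(1-\chi_i(y)),\qquad V(y)=v(\varphi(y)),\\
f(y,z)=g(y)+\tfrac12\|z-V(y)\|^2-\tfrac12\dist(V(y),C)^2.
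\end{gather*}
Choose a realization satisfying \eqref{eq:miss}. We have $0\le\varphi\le1/2$, $\varphi(y^*)=0$, and $\varphi\ge r_j^2$ outside $B_j$. As in Lemma \ref{lem:large}, $\nabla\varphi$ is bounded and Lipschitz, with absolute constants. Writing $DV$ for the Jacobian of $V$,
\[
\nabla_zf=z-V(y),\qquad\nabla_yf=\nabla g(y)+DV(y)^\top\big(\Pj_C[V(y)]-z\big).
\]
Thus $\nabla f$ is Lipschitz on $\B\times Z$, with a constant depending only on $(Z,A,b)$.

At a stationary point on $\B\times C$, the first formula forces $z=\Pj_C[V(y)]$. The second then gives $\nabla_yf=\nabla g(y)$, so $y=y^*$ and $z=v(0)$. At this point $\nabla f=0$. The problem is therefore simple.

Consider a run for which \eqref{eq:miss} holds and $\Lambda=\sup_k\|\lambda_k\|$ is finite. We may assume that $\varepsilon_k\to0$, since otherwise the conclusion is immediate. Every limit point is then a KKT pair, so $y_k\to y^*$ and $\varphi(y_k)\to0$. Dropping the $y$-component of the residual gives $\varepsilon_k\ge R(V(y_k),\Lambda)$. For $k=K_j$ with $j$ large, Lemma \ref{lem:curve} and \eqref{eq:miss} yield
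\[
\varepsilon_k\ge\varphi(y_k)^N\ge r_j^{2N}\ge k^{-4N/d},
\]
where we used $K_j\ge r_j^{-d/2}$. Take $\alpha=4N$.
\end{proof}

\section{Examples}\label{sec:ex}

We first return to the method of \cite{kim}. The other two examples make Theorems \ref{thm:rate} and \ref{thm:eb} concrete.

\begin{example}[The P-Lagrangian method]\label{ex:kim}
Algorithm 1 of \cite{kim} sets $\lambda_k=\mu_k+\rho c(x_k)$ for $k\ge1$, with $\rho$ fixed. Its auxiliary multiplier satisfies $\|\mu_{k+1}-\mu_k\|\le\delta_0r^k/2$, with $r\in(0,1)$. Take
\[
X=[-1,1],\qquad c(x)=x,\qquad f(x)=-Mx,\qquad M>|\mu_0|+\frac{\delta_0}{2(1-r)}.
\]
The only KKT pair is $(0,M)$. If it were a limit point, a subsequence of $(\mu_k)$ would tend to $M$, which is impossible. So Theorem 2 of \cite{kim} fails on a linear program. The faulty step is the inequality $\|z_{k+1}\|\le\alpha\|z_{k+1}-z_k\|$ in Remark 1 of that paper, where $z_k$ is a fixed multiple of $c(x_k)$. It cannot hold when the iterates settle at an infeasible point.
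\end{example}

\begin{example}[One set for all exponents]
The function $u(t)=e^{-2/t}$, with $u(0)=0$, is a profile. Writing $\xi=2/t=\log(1/u(t))$, we have $t/(2u'(t))=2e^\xi/\xi^3$, which increases for $\xi\ge3$. For $\varepsilon\le e^{-3}$, the conclusion of Lemma \ref{lem:large} becomes
\[
\lambda\ge\frac{2}{\varepsilon\log^3(1/\varepsilon)}.
\]
On this one set $X$, every method therefore has a simple problem on which the following holds almost surely, for all $a>1/d$ at once: if $\varepsilon_k=O(k^{-a})$, then $\lambda_k\ge k^a/\log^4k$ infinitely often.
\end{example}

\begin{example}[Guignard's CQ is not enough]\label{ex:guignard}
Let $c(z)=z_3$ and
\[
Z=\big\{z\in[0,1]^3:\ z_3\ge\tau(2\tau z_1-z_2-\tau^2)\ \text{ for all }\tau\in[0,1]\big\}.
\]
This set is compact, convex and semialgebraic, and $C=\{z\in[0,1]^3:z_2\ge z_1^2,\ z_3=0\}$. The cone $\cN_C(z)$ is generated by $(0,0,\pm1)$, by the active normals of the cube and, when $z_2=z_1^2$, by $(2z_1,-1,0)$.

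For $z_1=0$, the last vector is a normal of the cube. For $z_1>0$, the inequality with $\tau=z_1$ is active and has normal $z_1(2z_1,-1,0)-(0,0,1)$. Hence
\[
\cN_C(z)=\cN_Z(z)+\R\,(0,0,1)\qquad\text{for every }z\in C.
\]
This is Guignard's CQ: in \eqref{eq:family}, every stationary point of every smooth objective has a multiplier.

On the other hand, for small $t>0$ the point $(t,0,2t^3)$ lies in $Z$. Its distance from $C$ is at least $t^2/\sqrt{1+4t^2}$, because $2tz_1-z_2\le t^2$ on $C$. So \eqref{eq:eb} fails and Theorem \ref{thm:eb}(b) applies. That this normal cone identity need not imply an error bound is known from \cite{bbt}. The consequence for all methods is what Theorem \ref{thm:eb} adds.
\end{example}

\section{Conclusions}

On a compact set, the existence of a multiplier does allow bounded dual iterates with KKT limit points. For affine constraints, the best guaranteed rate exponent is then that of exhaustive search, and any larger exponent up to $1/2$ forces the multipliers to grow like the reciprocal of the target residual. For semialgebraic sets with affine constraints, the error bound is exactly the condition that removes this obstruction. Our lower bounds thus do not apply under CQs that imply an error bound. Two questions remain open: the exact exponent for nonlinear constraints, and an analogue of Theorem \ref{thm:eb} for nonconvex feasible sets.

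\end{document}
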